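\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Cs}{\mathcal{C}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Ls}{\mathcal{L}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\w}{\mathbf{w}}
\DeclareMathOperator{\OPT}{OPT}
\DeclareMathOperator{\kl}{kl}
\DeclareMathOperator*{\avg}{avg}

\title{Nash-Solver: Optimal Learning Bounds for Undetermined Stochastic Combinatorial Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A decision maker often has to solve a stochastic combinatorial problem whose objective is unknown, with only past input-solution pairs and an $\alpha$-approximation oracle at hand. The analyses of USCO-Solver (Tong, 2021) and its successor show that some score function has an approximation ratio close to $\alpha^2/2$ and $\alpha^2$, respectively. They do not show that it can be found from the data. We give a solver that learns from $\beta$-approximate solutions, makes polynomially many oracle calls, and attains an expected ratio of $\alpha\beta-\epsilon$. It uses $O(R\ln(2C)/\epsilon^2)$ samples and $O(CR\ln|\Y|/\epsilon^2)$ random configurations. Here $R$ is the relative range of the objective, $C$ measures the mismatch of the configuration sampler, and $\Y$ is the solution space. For black-box learners, we prove that the ratio $\alpha\beta$ is optimal and that, for fixed $\alpha$ and $\beta$, both bounds are optimal up to constant factors. For stochastic coverage, no polynomial-time learner beats the ratio unless $\mathsf{NP}\subseteq\mathsf{P/poly}$. The solver runs in polynomial time when $R/\epsilon$ is fixed, and a fully polynomial solver with the same ratio would learn decision trees.
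\end{abstract}

\section{Introduction}
In many applications of combinatorial optimization, the objective is an expectation over an environment whose distribution is unknown. What is available is a record of earlier inputs and the solutions that worked well for them. Tong \cite{usco} formalized such tasks as \textit{undetermined stochastic combinatorial optimization (USCO) problems}. The solver proposed there, USCO-Solver, draws $K$ random configurations of the environment, weights their objectives, and passes the weighted sum to an $\alpha$-approximation oracle.

The main guarantee for USCO-Solver \cite[Theorem 2]{usco} says that, for large $K$, there \textit{exist} weights giving a ratio of about $\alpha^2/2$. A later analysis \cite[Theorem 2]{social} raises this to $\alpha(\alpha-b)$ for any margin parameter $b\in(0,\alpha)$. Both papers also prove a PAC-Bayesian bound, but for the approximation loss its empirical term depends on the unknown objective. Training therefore uses a surrogate loss, and no ratio is proved for the trained model. This leaves open which ratio can be learned, and from how many samples and configurations. We answer these questions (Table \ref{table: main}).

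\textbf{Nash-Solver.} Our hypotheses are small subsets of the sampled configurations, called \textit{committees}. For each input, the solver uses the oracle to build a lottery over solutions that approximately maximizes the Nash welfare of the committees. After seeing a training solution, it multiplies the weight of each committee by the factor by which that committee prefers this solution to the lottery. The solver never has to estimate the optimal value of an input.

\textbf{Theoretical analysis.} Our main result (Theorem \ref{thm: main}) shows that the trained solver has expected ratio at least $\alpha\beta-\epsilon$ when the training solutions are $\beta$-approximations. The setting of \cite{usco} is $\beta=\alpha$. The number of configurations is linear in $CR$, where it was quadratic, and the number of samples does not depend on $K$ or $|\Y|$. We also strengthen the existence theorem in its original form (Theorem \ref{thm: exist}).

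\textbf{Optimality studies.} A single lower bound (Theorem \ref{thm: lower}) matches the ratio, the sample size, and the number of configurations. In particular, the square in $\alpha^2$ can be removed from the existence theorem but not from a learning theorem. Theorems \ref{thm: cover} and \ref{thm: time} give computational limits. All proofs are in Appendix \ref{app}.

\begin{table}[t]
\centering\small
\caption{\textbf{Comparison for $\beta=\alpha$.} We fix $\alpha$ and the confidence level. The earlier bounds exclude a $\delta_2$ fraction of the inputs, and the last two rows concern the mean ratio.}
\label{table: main}
\begin{tabular}{llll}
\toprule
 & Ratio & Configurations & Samples to attain the ratio\\
\midrule
USCO-Solver \cite{usco} & $\alpha^2/2-\epsilon$ & $O(C^2R^2\ln|\Y|/(\epsilon\delta_2)^2)$ & existence only\\
Social-Inverse \cite{social} & $\alpha(\alpha-b)-\epsilon$ & $O(C^2R^2\ln|\Y|/(\epsilon\delta_2)^2)$ & existence only\\
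Theorem \ref{thm: main} & $\alpha^2-\epsilon$ & $O(CR\ln|\Y|/\epsilon^2)$ & $O(R\ln(2C)/\epsilon^2)$\\
Theorem \ref{thm: lower} & at most $\alpha^2+o(1)$ & $\Omega(CR\ln|\Y|/\epsilon^2)$ & $\Omega(R\ln(2C)/\epsilon^2)$\\
\bottomrule
\end{tabular}
\end{table}

\section{Preliminaries}
\subsection{Undetermined stochastic combinatorial optimization problems}
We use the model of \cite{usco}. There are finite sets $\X$ of inputs, $\Y$ of solutions and $\Cs$ of configurations, with $|\Y|\geq2$, and a function $f:\X\times\Y\times\Cs\to[0,B]$. An unknown distribution $\phi_{true}$ on $\Cs$ defines
\[
F(x,y)=\E_{c\sim\phi_{true}}[f(x,y,c)],\qquad \OPT(x)=\max_{y\in\Y}F(x,y).
\]
We assume $\OPT(x)\geq A>0$ for all $x$ and set $R=B/A$. This is weaker than the assumption $f\geq A$ of \cite{usco}, which fails whenever some solution is worthless in some configuration. The learner can sample from a distribution $\phi_{em}$ with $\phi_{true}(c)\leq C\phi_{em}(c)$ for all $c$. A \textit{lottery} is a distribution $p$ on $\Y$. Functions of $y$ extend to lotteries by expectation, as in $F(x,p)=\E_{y\sim p}[F(x,y)]$.

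\textbf{Oracle.} For configurations $C_K=(c_1,\dots,c_K)$ and weights $\w\geq0$, let
\[
\hat F_{\w}(x,y)=\sum_{j=1}^K w_jf(x,y,c_j).
\]
The oracle is a deterministic procedure that returns a solution $h^\alpha_{\w}(x)$ whose score is at least $\alpha\max_y\hat F_{\w}(x,y)$, where $\alpha\in(0,1]$.

\subsection{Learning settings}
The training set $S_m=((x_i,y_i))_{i=1}^m$ is drawn iid from a distribution on $\X\times\Y$ with input marginal $\D_\X$. Each pair satisfies $F(x_i,y_i)\geq\beta\OPT(x_i)$, where $\beta\in(0,1]$. Nothing else is assumed about how $y_i$ is chosen, and no value of $F$ is observed. The error of a trained predictor is its expected approximation loss
\[
\Ls=\E_{x\sim\D_\X,\ \hat y}\Big[1-\frac{F(x,\hat y)}{\OPT(x)}\Big],
\]
where $\hat y$ is its possibly random answer to $x$. Thus $\Ls$ is a function of $S_m$ and $C_K$.

\section{A learning framework}
We describe the solver, state its guarantee, and then implement its one subroutine with the oracle.

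\subsection{Nash-Solver}
The solver has three parameters: integers $n\leq K$ and a tolerance $\eta\in(0,1]$.
\begin{itemize}
\item \textbf{Step 1.} Draw $C_K=(c_1,\dots,c_K)$ iid from $\phi_{em}$, independently of $S_m$.
\item \textbf{Step 2.} Let $\T$ be the family of $n$-element subsets of $[K]$. Give each committee $\tau\in\T$ the utility
\begin{equation}\label{eq: utility}
u_\tau(x,y)=\frac{B+\sum_{j\in\tau}f(x,y,c_j)}{n+1}\in\Big[\frac{B}{n+1},B\Big].
\end{equation}
\item \textbf{Fair lottery.} For a distribution $\mu$ on $\T$ and an input $x$, the routine of Sec.~\ref{subsec: training} returns a lottery $p=P(\mu,x)$ such that
\begin{equation}\label{eq: fair}
\Gamma_p(y):=\sum_{\tau\in\T}\mu(\tau)\frac{u_\tau(x,y)}{u_\tau(x,p)}\leq\frac{1+\eta}{\alpha}\qquad\text{for all }y\in\Y.
\end{equation}
\item \textbf{Step 3.} Let $\mu_1$ be uniform on $\T$. For $i=1,\dots,m$, compute $p_i=P(\mu_i,x_i)$ and set
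\begin{equation}\label{eq: update}
\mu_{i+1}(\tau)\propto\mu_i(\tau)\cdot\frac{u_\tau(x_i,y_i)}{u_\tau(x_i,p_i)}.
\end{equation}
\item \textbf{Inference.} Given $x$, choose $i\in[m]$ uniformly and return $\hat y\sim P(\mu_i,x)$.
\end{itemize}
Neither $\alpha$ nor $\beta$ is an input to the solver.

\subsection{Generalization bound}
\subsubsection{The learned ratio}
The loss divides by $\OPT(x)$, which is unknown and varies with $x$. We therefore compare the logarithms of the values of $p_i$ and $y_i$, in whose difference this normalizer cancels.

Two facts determine the rate. First, by Equation \ref{eq: fair}, the update in Equation \ref{eq: update} multiplies the total unnormalized weight by at most $(1+\eta)/\alpha$. Competing with committees drawn from $\phi_{true}$ then costs only $O(n\ln(2C)/m)$, with no square root. Second, the extra $B$ in Equation \ref{eq: utility} ensures that such committees do not underestimate $\ln F$ on average, and it inflates the ratio by at most $R/n$. Taking $n$ of order $R/\epsilon$ balances the two costs.

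\begin{theorem}\label{thm: main}
Let $\epsilon,\delta\in(0,1]$, $n=\lceil6R/\epsilon\rceil$ and $\eta=\epsilon/6$. Suppose that
\[
K\geq\frac{288\,CR}{\epsilon^2}\ln\frac{4|\Y|}{\delta}
\qquad\text{and}\qquad
m\geq\frac{42}{\epsilon^2}\Big(R\ln(2eC)+\ln\frac4\delta\Big).
\]
Then Nash-Solver satisfies
\[
\Ls\leq1-\alpha\beta+\epsilon,
\]
both in expectation and with probability at least $1-\delta$ over $S_m$ and $C_K$.
\end{theorem}

\begin{remark}\label{rem: heuristic}
The high-probability bound also covers training solutions produced by heuristics, a case not covered by the analysis in \cite{usco}. With no assumption on their quality, it holds with $\beta$ replaced by the geometric mean $\hat\beta=\prod_{i=1}^m(F(x_i,y_i)/\OPT(x_i))^{1/m}$.
\end{remark}

\subsubsection{The realizable ratio}
A standard concentration step in the proof also sharpens the earlier existence theorems under their own assumptions.

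\begin{theorem}\label{thm: exist}
Suppose that $f\in[A,B]$, $\epsilon,\delta_1,\delta_2\in(0,1)$, and $K\geq\frac{8CR}{\epsilon^2}\ln\frac{4|\Y|}{\delta_1\delta_2}$. With probability at least $1-\delta_1$ over $C_K$, there is a nonzero $\w\geq0$ such that
\[
\Pr_{x\sim\D_\X}\Big[\frac{F(x,y)}{\OPT(x)}\geq\frac{1-\epsilon}{1+\epsilon}\cdot\frac{\hat F_{\w}(x,y)}{\max_{y'}\hat F_{\w}(x,y')}\ \text{ for all }y\in\Y\Big]\geq1-\delta_2.
\]
\end{theorem}

The last fraction is at least $\alpha^2/2$ on the margin set of \cite{usco}, and at least $\alpha(\alpha-b)$ on that of \cite{social}. For the oracle's answer it is at least $\alpha$. So a ratio close to $\alpha$ is realizable, although Theorem \ref{thm: lower} shows that black-box learners cannot reach it when $\beta<1$.

\subsection{Training algorithms}\label{subsec: training}
It remains to compute $P(\mu,x)$. We take Frank--Wolfe steps on the logarithmic Nash welfare $\Psi(p)=\sum_\tau\mu(\tau)\ln u_\tau(x,p)$. Start with $p$ concentrated on the oracle's answer for equal weights, and repeat the following.
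\begin{enumerate}
\item Set $w_j=\frac1{n+1}\sum_{\tau\ni j}\mu(\tau)/u_\tau(x,p)$ for $j\in[K]$, and let $y'=h^\alpha_{\w}(x)$.
\item If $\Gamma_p(y')\leq1+\eta$, return $p$. Otherwise replace $p$ by the mixture that draws from $p$ with probability $1-s$ and returns $y'$ with probability $s=\eta/(4n)$.
\end{enumerate}

\begin{lemma}\label{lem: fair}
The routine makes at most $2+8n\ln(n+1)/\eta^2$ oracle calls, and its output satisfies Equation \ref{eq: fair}.
\end{lemma}

With the parameters of Theorem \ref{thm: main}, each training or test input takes $O(R\epsilon^{-3}\ln(2R/\epsilon))$ oracle calls. Each call comes with $K$ evaluations of $f$ and $O(nK^n)$ arithmetic operations. For fixed $R/\epsilon$, the total cost is polynomial in $C$, $\ln|\Y|$ and $\ln(1/\delta)$.

\section{Optimality studies}
We examine the limits of learning for abstract problems, then for one classic problem, and finally in terms of running time.

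\subsection{Abstract USCO problems}
A \textit{black-box learner} knows $\X,\Y,\Cs,\phi_{em}$ and the numerical parameters. It receives $S_m$, $K$ configurations drawn from $\phi_{em}$, and a test input. It makes at most $q$ queries in total. A query is either a value $f(x,y,c_j)$ or an oracle call on $C_K$, for any $x$, $y$, $j$ and weights. Its other computation is unrestricted. USCO-Solver and Nash-Solver both access the problem in this way.

\begin{theorem}\label{thm: lower}
Let $\alpha,\beta\in(0,1]$, $d=\lceil1/(\alpha\beta)\rceil$, $R\geq2$ and $C\geq2d$. Let $m,K,q\geq1$ and $M\geq\max\{2,d\}$ be integers. For every black-box learner, there is an instance with these parameters and $|\Y|\leq2M^2$ on which
\[
\E[\Ls]\geq1-\alpha\beta+\frac{\alpha\beta}{200}\min\Bigg\{1,\ \max\Bigg\{\sqrt{\frac{R\ln(C/d)}{m}},\sqrt{\frac{CR\ln M}{dK}}\Bigg\}\Bigg\}-\frac{m+q+1}{M}.
\]
\end{theorem}

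\textbf{Observations.} Exceeding the ratio $\alpha\beta$ by a constant requires $m+q=\Omega(\sqrt{|\Y|})$, which is exponential in the length of a solution. Next, fix $\alpha,\beta$, let $\epsilon<\alpha\beta/400$, and suppose that $m+q+1\leq\epsilon M$. Then the ratio $\alpha\beta-\epsilon$ requires
\[
m=\Omega(R\ln C/\epsilon^2)\qquad\text{and}\qquad K=\Omega(CR\ln|\Y|/\epsilon^2).
\]
These match the expectation bound of Theorem \ref{thm: main}, taken with $\delta=1$. The construction also shows that the mean ratio cannot in general be replaced by a guarantee on almost every prediction (Remark \ref{rem: tail}).

\subsection{Stochastic set cover (SSC)}
The product of the two ratios also appears when the learner sees $f$ in full. Consider a weighted version of the coverage problem in \cite{usco}. The input lists a weighted ground set, a budget $k$, and the contents of a number of sets under each configuration. A solution selects at most $k$ sets, and $f$ is the weight they cover. We take $\phi_{em}$ to be uniform, so that $C=|\Cs|$ is valid. The greedy algorithm is an oracle with $\alpha=1-1/e$ \cite{nwf}. For fixed $R$ and $\epsilon$, Nash-Solver therefore attains $(1-1/e)\beta-\epsilon$ in time polynomial in the input length.

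\begin{theorem}\label{thm: cover}
Fix a rational $\beta\in(0,1]$ and $\epsilon>0$. Unless $\mathsf{NP}\subseteq\mathsf{P/poly}$, no learner with polynomial training and inference time has expected ratio at least $(1-1/e)\beta+\epsilon$ on all SSC instances with $R=1$.
\end{theorem}

\subsection{Running time}
Nash-Solver enumerates its committees. The next result gives evidence that some superpolynomial computation is needed, even when optimization is trivial.

\begin{theorem}\label{thm: time}
Fix a rational $\beta\in(0,1)$ and let $\alpha=1$. Suppose that a learner attains $\E[\Ls]\leq1-\beta+\epsilon$ on all instances with uniform $\phi_{em}$, with training and inference time polynomial in the input length, $|\Y|$, $|\Cs|$, $R$ and $1/\epsilon$. Then decision trees are PAC learnable in polynomial time under arbitrary distributions.
\end{theorem}

To our knowledge, the best algorithms for that task take quasi-polynomial time \cite{eh}.

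\section{Further discussions}
\textbf{Related work.} The model and the use of random configurations are due to Tong \cite{usco,social}, whose results are the closest to ours.

Apprenticeship learning \cite{syed} and inverse optimization \cite{barmann,fatemi,gupta,sakaue} bound additive regret using exact optimization. For $\alpha=\beta=1$, the multiplicative weights method of B\"armann \textit{et al.} \cite{barmann} gives the ratio $1-\epsilon$ from $O(R^2\ln|\Cs|/\epsilon^2)$ samples, in time polynomial in $|\Cs|$. That work and the recent work of Sakaue \cite{sakaue} also treat suboptimal samples, by comparing total values. When $\beta<1$, such a comparison does not bound the mean ratio. For example, let the optimum be $R$ on an $R^{-1/2}$ fraction of the inputs and $1$ elsewhere. As $R$ grows, solving only the former inputs collects almost all the value, while the mean ratio tends to zero.

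Joshi \textit{et al.} \cite{joshi} learn from demonstrations with a finite reward class, and Dewasurendra \cite{dew} gives a multiscale version of their voting approach. Applied to the rewards ``$y$ is a $\beta$-approximation under $\phi$'', the method of \cite{joshi} approaches the ratio $\beta$ for a finite family of candidates $\phi$. It needs exact optimal values and exact maximization of a vote over $\Y$, which the oracle does not provide. Online learning with approximation oracles \cite{kkl} assumes that payoffs are observed.

Several of our ingredients are classical. For $\alpha=1$ and $\eta=0$, Equation \ref{eq: fair} is the optimality condition of Nash bargaining \cite{nash} and of the log-optimal portfolio \cite{ct}. We reach it with the method of \cite{fw}; fair lotteries are built from approximate welfare oracles for the leximin criterion in \cite{hartman}. Raising the weight of hypotheses that prefer the demonstration follows \cite{syed,joshi}. Replacing a mixture by a small random committee is familiar from margin theory \cite{sfbl}, and Equation \ref{eq: utility} is a form of Laplace's add-one rule. Our contribution is to combine these into an update with the optimal ratio and rates, and to prove the lower bounds. The proof of Theorem \ref{thm: cover} uses the known principle that distribution-free learners yield small circuits \cite{schapire}. The proof of Theorem \ref{thm: time} is in the spirit of the reduction from DNF learning to reliable learning \cite{kkm}.

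\textbf{Limitations.} Nash-Solver is not practical for large $R/\epsilon$, and we report no experiments. Theorem \ref{thm: time} leaves open whether time polynomial in $R$ is possible for fixed $\epsilon$. Our analysis covers maximization only. We have not determined the optimal dependence of $m$ and $K$ on $\delta$, $\alpha$ or $\beta$.

\appendix
\section{Proofs}\label{app}

\subsection{Proof of Theorem \ref{thm: main}}
For the analysis only, mark each $j\in[K]$ independently with probability $\phi_{true}(c_j)/(C\phi_{em}(c_j))$. Let $J$ be the marked set and $N=|J|$. When $N\geq1$, let $G(x,y)=\frac1N\sum_{j\in J}f(x,y,c_j)$. When $N\geq n$, write $\avg_\tau$ for the uniform average over committees $\tau\subseteq J$. We use three lemmas, proved below.

\begin{lemma}\label{lem: mark}
The event $\mathcal E=\{N\geq K/(2C)\}$ fails with probability at most $e^{-K/(8C)}$. Given $J\neq\emptyset$, the configurations $(c_j)_{j\in J}$ are iid from $\phi_{true}$. Moreover, for all $x,y$, all $V\geq\max\{A,F(x,y)\}$ and all $|\lambda|\leq N/R$,
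\[
\E\Big[\exp\Big(\lambda\,\frac{G(x,y)-F(x,y)}{V}\Big)\,\Big|\,J\Big]\leq e^{\lambda^2R/N}.
\]
\end{lemma}

\begin{lemma}\label{lem: potential}
Whenever $N\geq n$,
\[
\avg_\tau\frac1m\sum_{i=1}^m\ln\frac{u_\tau(x_i,y_i)}{u_\tau(x_i,p_i)}\leq\ln\frac{1+\eta}{\alpha}+\frac nm\ln\frac{eK}{N}.
\]
\end{lemma}

\begin{lemma}\label{lem: addone}
Fix $S_m$ with all $F(x_i,y_i)>0$, and condition on $J$ with $N\geq n$. Let $k=\lfloor N/n\rfloor$ and
\[
\Xi=\avg_\tau\frac1m\sum_{i=1}^m\ln\frac{F(x_i,y_i)}{u_\tau(x_i,y_i)}.
\]
Then $\E[e^{k\Xi}\mid J]\leq1$.
\end{lemma}

We work with $\hat\beta$ from Remark \ref{rem: heuristic}. Under the assumptions of the theorem, $\hat\beta\geq\beta$. The remark is trivial when $\hat\beta=0$, so we assume $\hat\beta>0$. Define
\[
\rho_i(x)=\frac{F(x,P(\mu_i,x))}{\OPT(x)},\qquad
\bar\rho=\frac1m\sum_{i=1}^m\rho_i(x_i),\qquad
\Delta=\frac1m\sum_{i=1}^m\max_y\frac{G(x_i,y)-F(x_i,y)}{\OPT(x_i)}.
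\]
Let $\Lambda=\ln(4|\Y|/\delta)>2$. By Lemma \ref{lem: mark},
\[
\Pr[\mathcal E^c]\leq e^{-36\Lambda/\epsilon^2}\leq\min\{\delta/4,\epsilon/6\}.
\]
On $\mathcal E$ we have $N\geq144R\Lambda/\epsilon^2$. Since $n\leq7R/\epsilon$, this gives $N\geq n$ and $k\geq N/(2n)\geq6\Lambda/\epsilon$.

\textbf{A deterministic inequality.} On $\mathcal E$, we have $\frac nm\ln\frac{eK}N\leq\frac nm\ln(2eC)\leq\epsilon/6$. Also $\ln(1+\eta)\leq\epsilon/6$. Lemma \ref{lem: potential} and the definition of $\Xi$ give
\[
\avg_\tau\frac1m\sum_i\ln\frac{u_\tau(x_i,p_i)}{\OPT(x_i)}\geq\ln(\alpha\hat\beta)-\Xi-\frac\epsilon3.
\]
By Jensen's inequality and $e^{-z}\geq1-z$,
\[
\avg_\tau\frac1m\sum_i\frac{u_\tau(x_i,p_i)}{\OPT(x_i)}\geq\alpha\hat\beta(1-\Xi)-\frac\epsilon3.
\]
For any lottery $p$, we have $\avg_\tau u_\tau(x,p)=(B+nG(x,p))/(n+1)\leq G(x,p)+B/n$. The left side above is therefore at most $\bar\rho+\Delta+R/n$. Hence, on $\mathcal E$,
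\begin{equation}\label{eq: key}
\bar\rho\geq\alpha\hat\beta(1-\Xi)-\Delta-\frac\epsilon2.
\end{equation}

\textbf{The configurations.} Condition on $S_m$ and on a set $J$ for which $\mathcal E$ holds. Take $\lambda=N\epsilon/(12R)$. Apply convexity of the exponential to the average over $i$, bound each maximum by a sum over $y$, and use Lemma \ref{lem: mark} with $V=\OPT(x_i)$. This gives
\begin{equation}\label{eq: delta}
\E\big[e^{\lambda(\Delta-\epsilon/6)}\big]\leq|\Y|\,e^{\lambda^2R/N-\lambda\epsilon/6}=|\Y|\,e^{-N\epsilon^2/(144R)}\leq\delta/4.
\end{equation}
So $\Pr[\Delta>\epsilon/6]\leq\delta/4$. Lemma \ref{lem: addone} gives $\Pr[\Xi>\epsilon/6]\leq e^{-k\epsilon/6}\leq\delta/4$. Removing the conditioning, Equation \ref{eq: key} shows that $\bar\rho\geq\alpha\hat\beta-5\epsilon/6$ with probability at least $1-3\delta/4$.

\textbf{The samples.} Now condition on $C_K$ instead. The function $\rho_i$ takes values in $[0,1]$ and is determined by the first $i-1$ samples. Also, $1-\Ls=\frac1m\sum_i\E_{x\sim\D_\X}[\rho_i(x)]$. Thus $\bar\rho-(1-\Ls)$ is an average of martingale differences, each conditionally confined to an interval of length one. By the Azuma--Hoeffding inequality, it exceeds $\epsilon/6$ with probability at most $e^{-m\epsilon^2/18}\leq\delta/4$. A union bound proves the high-probability claim.

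\textbf{The expectation.} Jensen's inequality applied to Lemma \ref{lem: addone} and Equation \ref{eq: delta} gives $\E[\Xi\mid S_m,J]\leq0$ and $\E[\Delta\mid S_m,J]\leq\epsilon/6$ on $\mathcal E$. Since $\bar\rho\geq0$ always, Equation \ref{eq: key} yields
\[
1-\E[\Ls]=\E[\bar\rho]\geq\alpha\beta-2\epsilon/3-\Pr[\mathcal E^c]\geq\alpha\beta-\epsilon.
\]
This completes the proof.

\subsubsection{Proof of Lemma \ref{lem: mark}}
The probability that $c_j=c$ and $j$ is marked is $\phi_{true}(c)/C$, independently across $j$. This gives the conditional law and shows that $N\sim\mathrm{Bin}(K,1/C)$. The bound on $\Pr[\mathcal E^c]$ is the multiplicative Chernoff bound.

For $c\sim\phi_{true}$, let $Z=\lambda f(x,y,c)/(NV)$. Then $|Z|\leq1$ and
\[
\E[Z^2]\leq\frac{\lambda^2BF(x,y)}{N^2V^2}\leq\frac{\lambda^2R}{N^2}.
\]
Since $e^z\leq1+z+z^2$ for $|z|\leq1$, we have $\E[e^{Z-\E Z}]\leq e^{\lambda^2R/N^2}$. Multiplying over the $N$ marked configurations proves the claim.

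\subsubsection{Proof of Lemma \ref{lem: potential}}
Let $W_i(\tau)=\prod_{t<i}u_\tau(x_t,y_t)/u_\tau(x_t,p_t)$, so that $\mu_i\propto W_i$. Equation \ref{eq: fair} with $y=y_i$ gives $\sum_{\tau\in\T}W_{i+1}(\tau)\leq\frac{1+\eta}\alpha\sum_{\tau\in\T}W_i(\tau)$. Therefore
\[
\avg_\tau\ln W_{m+1}(\tau)\leq\ln\avg_\tau W_{m+1}(\tau)\leq m\ln\frac{1+\eta}\alpha+\ln\frac{\binom Kn}{\binom Nn}.
\]
The lemma follows from $\binom Kn\leq(eK/n)^n$ and $\binom Nn\geq(N/n)^n$.

\subsubsection{Proof of Lemma \ref{lem: addone}}
Let $Z_0,\dots,Z_n$ be iid in $[0,B]$ with mean $z$. With the convention $0/0=0$, independence and symmetry give
\[
\E\Big[\frac{z}{B+\sum_{j=1}^nZ_j}\Big]=\E\Big[\frac{Z_0}{B+\sum_{j=1}^nZ_j}\Big]\leq\E\Big[\frac{Z_0}{\sum_{j=0}^nZ_j}\Big]\leq\frac1{n+1}.
\]
Hence $\E[F(x_i,y_i)/u_\tau(x_i,y_i)\mid J]\leq1$ for each $\tau\subseteq J$. Put $\xi_\tau=\frac1m\sum_i\ln(F(x_i,y_i)/u_\tau(x_i,y_i))$. By convexity, $\E[e^{\xi_\tau}\mid J]\leq1$.

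We finish with Hoeffding's blocking argument. By symmetry, $k\Xi$ is the average of $\xi_{\tau_1}+\dots+\xi_{\tau_k}$ over all $k$-tuples of disjoint committees in $J$. Within a tuple the summands are independent, so the exponential of their sum has expectation at most one. Convexity then gives $\E[e^{k\Xi}\mid J]\leq1$.

\subsection{Proof of Theorem \ref{thm: exist}}
Take $w_j=\one[j\in J]/N$, so that $\hat F_{\w}=G$. By Lemma \ref{lem: mark}, $\mathcal E$ fails with probability at most $\delta_1/2$. Given $J$ in $\mathcal E$, the same lemma with $V=F(x,y)$ and $\lambda=\pm N\epsilon/(2R)$ gives
\[
\Pr\big[|G(x,y)-F(x,y)|>\epsilon F(x,y)\big]\leq2e^{-N\epsilon^2/(4R)}\leq\frac{\delta_1\delta_2}{2|\Y|}.
\]
Call $x$ bad if this deviation occurs for some $y$. The expected $\D_\X$-mass of the bad inputs is at most $\delta_1\delta_2/2$. By Markov's inequality, the mass exceeds $\delta_2$ with probability at most $\delta_1/2$. For every other input, $F(x,y)\geq G(x,y)/(1+\epsilon)$ and $\OPT(x)\leq\max_{y'}G(x,y')/(1-\epsilon)$. Dividing proves the theorem.

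\subsection{Proof of Lemma \ref{lem: fair}}
We have $\Gamma_p(y)=w_0+\hat F_{\w}(x,y)$, where $w_0\geq0$ does not depend on $y$. Thus $\Gamma_p(y')\geq\alpha\max_y\Gamma_p(y)$, and the stopping rule implies Equation \ref{eq: fair}.

Suppose that the routine does not stop. Let $r_\tau=u_\tau(x,y')/u_\tau(x,p)\in(0,n+1]$, and let $\Gamma=\E_{\tau\sim\mu}[r_\tau]>1+\eta$. Since $(r_\tau-1)^2\leq(n-1)r_\tau+1$, we have $\E_\mu[(r_\tau-1)^2]\leq n\Gamma$. Using $\ln(1+z)\geq z-z^2$ for $z\geq-1/2$, the step increases $\Psi$ by
\[
\E_\mu\big[\ln(1+s(r_\tau-1))\big]\geq s(\Gamma-1)-s^2n\Gamma=s\big(\Gamma(1-\eta/4)-1\big)\geq\frac{s\eta}2=\frac{\eta^2}{8n}.
\]
By Equation \ref{eq: utility}, $\Psi$ stays in an interval of length $\ln(n+1)$. This bounds the number of steps. The initial and final oracle calls add two.

\subsection{Proof of Theorem \ref{thm: lower}}
Put $C'=C/d\geq2$. A \textit{base instance} has $f\in[1,R]$, $|\Y|\leq M$, $\phi_{true}\leq C'\phi_{em}$, and optimal training solutions. A \textit{base learner} receives $m$ samples and $K$ configurations, together with the entire tables $f(\cdot,\cdot,c_j)$. In each of the next two lemmas, the sets $\X,\Y,\Cs$ and the sampler $\phi_{em}$ are not random.

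\begin{lemma}\label{lem: samples}
There is a random base instance on which every base learner has expected loss at least $\frac1{200}\min\{1,\sqrt{R\ln C'/m}\}$.
\end{lemma}

\begin{lemma}\label{lem: configs}
There is a random base instance on which every base learner has expected loss at least $\frac1{200}\min\{1,\sqrt{C'R\ln M/K}\}$.
\end{lemma}

Take the random base instance with the larger bound, and call this bound $\ell_0$. For $j,a\in[d]$, let $g(j,a)=1$ if $j=a$, and $g(j,a)=(\alpha\beta d-1)/(d-1)$ otherwise. The second case does not occur when $d=1$. All entries of $g$ lie in $[0,1]$, and each row and column has average $\alpha\beta$.

\textbf{Instance construction.} Independently of the base instance, draw a uniform $a^*\in[d]$ and a uniform function $\kappa:[M]\to[M]$. An input is $(x,t)$, where $x$ is a base input and $t\in[M]$ is independent and uniform. A configuration is $(c,a)$ with $a\in[d]$. The coordinate $c$ has its base law. The coordinate $a$ is independent and uniform under the sampler, and it equals $a^*$ under the true distribution. The density ratio is thus at most $C$.

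There are \textit{public} solutions $(y,j)$ with $j\in[d]$ and \textit{locked} solutions $[y,z]$ with $z\in[M]$, at most $2M^2$ in all. On input $(x,t)$ and configuration $(c,a)$, their respective values are
\[
f(x,y,c)\,g(j,a)\qquad\text{and}\qquad\beta f(x,y,c)\,\one[z=\kappa(t)].
\]
The optimum is the base optimum, attained with $j=a^*$, so we may take $A=1$ and $B=R$. The training solution for $(x_i,t_i)$ is $[y_i,\kappa(t_i)]$, where $y_i$ is the base training solution. It has ratio $\beta$.

The oracle returns the best public solution, breaking ties in a fixed order. For any nonnegative weights, the average over $j$ of the score of $(y,j)$ is at least $\alpha$ times the score of $[y,z]$. So this is a valid $\alpha$-approximation oracle.

\textbf{Analysis.} A base learner can simulate the given black-box learner. It draws $\kappa$ and the extra coordinates of the inputs and sampled configurations, answers all queries from its tables, and returns the $y$-coordinate of the output. The simulation never uses $a^*$. Averaged over $a^*$, a public output $(y,j)$ has ratio exactly $\alpha\beta F(x,y)/\OPT(x)$.

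A locked output has value zero unless $z=\kappa(t)$, where $t$ belongs to the test input. This $t$ occurs in the training set with probability at most $m/M$. If it does not, then $\kappa(t)$ is independent of the training set. The oracle does not depend on $\kappa$, and each value query tests at most one guess for $\kappa(t)$. The output then contains the right key with probability at most $(q+1)/M$.

The expected ratio is therefore at most $\alpha\beta(1-\ell_0)+(m+q+1)/M$. Some realization of the instance has an expected ratio no larger, which proves the theorem.

\begin{remark}\label{rem: tail}
If $\alpha\beta=1/d$ with $d\geq2$, then $g$ vanishes off the diagonal. The prediction then has value zero with probability at least $1-1/d-(m+q+1)/M$.
\end{remark}

\subsubsection{Proof of Lemma \ref{lem: samples}}
Let $n_1=\lfloor R\rfloor-1\geq R/3$ and $n_2=\lfloor\log_2C'\rfloor\geq\frac12\ln C'$. Let $\ell$ be the least odd positive integer with $n_1n_2\ell\geq2m$. Then
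\[
\ell\leq\max\{1,6m/(n_1n_2)\}\leq\max\{1,36m/(R\ln C')\}.
\]
Inputs $x=(r,k,j)$ are uniform on $[n_1]\times[n_2]\times[\ell]$, and $\Y=\{\pm1\}$. The sampler is uniform on configurations $(r',z)\in[n_1]\times\{\pm1\}^{n_2\times\ell}$. Define
\[
f\big((r,k,j),y,(r',z)\big)=1+n_1\cdot\one[r'=r\text{ and }z_{kj}=y].
\]
Draw independent uniform signs $\sigma_x$ for all inputs. Let $\phi_{true}$ be uniform on those $(r,z)$ for which $\sum_j\sigma_{(r,k,j)}z_{kj}>0$ for every $k$. As $\ell$ is odd, for each $r$ these form a $2^{-n_2}$ fraction of the values of $z$. So the density ratio is at most $C'$, and $r$ is uniform under $\phi_{true}$.

Given $r$, symmetry shows that $\sigma_{(r,k,j)}z_{kj}$ has mean $\theta=\E|S|/\ell$, where $S$ is a sum of $\ell$ independent uniform signs. H\"older's inequality gives $\E|S|\geq(\E S^2)^{3/2}/(\E S^4)^{1/2}\geq\sqrt{\ell/3}$. Hence $F(x,y)=(3+\theta\sigma_xy)/2$ with $\theta\geq1/\sqrt{3\ell}$. The optimal solution is $\sigma_x$, and the other solution has loss $2\theta/(3+\theta)\geq\theta/2$.

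The test input is absent from the training set with probability at least $1/2$. In that case $\sigma_x$ is independent of everything the learner sees, so the learner errs with probability $1/2$. The expected loss is at least $\theta/8\geq\frac1{48\sqrt3}\min\{1,\sqrt{R\ln C'/m}\}$.

\subsubsection{Proof of Lemma \ref{lem: configs}}
Let inputs be uniform on $[2m]$, and let $\Y=[M]$ and $\Cs=\{0,1,\dots,L\}$, with $L$ chosen below. Let $\phi_{true}$ be uniform on $[L]$. The sampler draws from $\phi_{true}$ with probability $1/C'$ and returns $0$ otherwise. Set $f(x,y,0)=1$ and
\[
\theta=\min\Big\{1,\sqrt{C'(R-1)\ln M/(6K)}\Big\}.
\]
For each $x$, independently draw a uniform $\sigma_x\in[M]$. Then, independently for all $x$, $y$ and $c\in[L]$, let $f(x,y,c)$ equal $R$ with probability $(1+\theta\one[y=\sigma_x])/R$ and equal $1$ otherwise. Training solutions maximize the resulting $F$, with ties broken in a fixed order.

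Put $r=1-1/R\geq1/2$. As $L\to\infty$, the loss of each $y\neq\sigma_x$ converges in probability to $r\theta/(1+r+r\theta)\geq\theta/4$. Choose $L$ so that, with probability at least $39/40$, all these losses are at least $\theta/5$.

Condition on the training inputs and on a test input $x$ that is not among them. Let $Q_1$ be the joint law of $\sigma_x$ and everything the learner sees. Let $Q_0$ be the same law when the table of $x$ is generated with $\theta=0$. The training solutions depend only on the tables of other inputs. The expected number of distinct nonzero sampled configurations is at most $K/C'$, and each reveals one entry whose law differs between $Q_1$ and $Q_0$. Writing $\kl$ for the Bernoulli divergence and bounding it by the $\chi^2$ divergence, we obtain
\[
\mathrm{KL}(Q_1\|Q_0)\leq\frac K{C'}\kl\Big(\frac{1+\theta}R\,\Big\|\,\frac1R\Big)\leq\frac{K\theta^2}{C'(R-1)}\leq\frac{\ln M}6.
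\]
Under $Q_0$, the learner outputs $\sigma_x$ with probability $1/M$. We have $\kl(\frac34\|\frac1M)>\frac16\ln M$: the left side exceeds $0.13$ for $M=2$, and it is at least $\frac34\ln M-0.57$ for $M\geq3$. By the data processing inequality, the learner outputs $\sigma_x$ with probability at most $3/4$ under $Q_1$.

The test input is unseen with probability at least $1/2$, so the learner misses $\sigma_x$ with probability at least $1/8$. Its expected loss is at least $(\frac18-\frac1{40})\frac\theta5=\frac\theta{50}$. Finally, $R-1\geq R/2$ gives $\theta\geq\frac14\min\{1,\sqrt{C'R\ln M/K}\}$.

\subsection{Proof of Theorem \ref{thm: cover}}
We use the following result of Feige \cite[proof of Theorem 5.3]{feige}. For every $\zeta>0$, given a set system on a ground set $U$ and a budget $k$, it is NP-hard to distinguish between two cases: some $k$ sets cover $U$ (a \textit{yes-instance}), or every $k$ sets cover at most a $1-1/e+\zeta$ fraction of $U$.

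Suppose that the learner exists. Fix an encoding length $s$, where we may assume $k\leq s$. Let $\Cs=[d]$ with $d=\lceil2s/\epsilon\rceil$. Turn a set system into an SSC input as follows. Give each element of $U$ weight $\beta/|U|$, and add one element of weight $1-\beta$. Keep the original sets in every configuration. Add $d$ new sets, the $j$-th of which contains all elements in configuration $j$ and is empty in the others. Let $\phi_{true}$ be concentrated on some $a^*\in[d]$. Then $\OPT=B=1$. For a yes-instance, a fixed cover of $U$ by original sets is a $\beta$-approximation, and we use it as the training solution.

Take any distribution on yes-instances of length $s$. The learner's data do not depend on $a^*$. For uniform $a^*$, it therefore selects the $a^*$-th new set with probability at most $k/d\leq\epsilon/2$. It follows that the original sets it selects cover an expected fraction at least $1-1/e+\epsilon/2$ of $U$. Fixing the best training set and random bits gives a circuit with the same guarantee under this distribution. Its size is bounded by a polynomial in $s$ that does not depend on the distribution.

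By the minimax theorem, some distribution over circuits of this size achieves that expected coverage on \textit{every} yes-instance of length $s$. On each of them, a random circuit exceeds coverage $1-1/e+\epsilon/4$ with probability at least $\epsilon/4$. Draw $\lceil4(s+1)/\epsilon\rceil$ circuits independently. The probability that they all fail on some yes-instance is at most $2^se^{-(s+1)}<1$. Running a successful collection and checking the coverage of its outputs solves Feige's gap problem for $\zeta=\epsilon/4$. Hence $\mathsf{NP}\subseteq\mathsf{P/poly}$.

\subsection{Proof of Theorem \ref{thm: time}}
Let $T$ be an unknown decision tree on $\{0,1\}^s$ with at most $\ell$ leaves, and let $\zeta\in(0,1)$ be the target error. Set
\[
d=\lceil2/\beta\rceil,\qquad H=\big\lceil\max\{\beta/(1-\beta),4\ell/\zeta\}\big\rceil,\qquad\epsilon=\beta\zeta/(4\ell).
\]
Let $\Y=\{0,1,\star_1,\dots,\star_d\}$. A configuration is $(a,v)$, where $a\in[d]$ and $v$ is one of the $2s$ literals or one of the two bits. Define $f(x,y,(a,v))$ by
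\[
\begin{array}{c|cc}
 & v\text{ is a literal} & v\text{ is a bit}\\\hline
y\in\{0,1\} & (H+1)\,\one[x\text{ falsifies }v] & \one[y=v]\\
y=\star_j & \beta^{-1}H\,\one[j=a]\,\one[x\text{ falsifies }v] & \beta^{-1}\one[j=a]
\end{array}
\]
This function and an exact oracle are efficiently computable without knowing $T$. Run the learner on labelled examples $(x_i,T(x_i))$, and let $\hat y$ be its answer to a fresh $x$.

Fix a leaf with label $b$, whose path consists of $r\leq s$ literals, and fix $a^*\in[d]$. Let $\phi_{true}$ be uniform on the $r+1$ configurations $(a^*,v)$ in which $v$ is $b$ or a literal of the path. If $x$ falsifies $V$ of these literals, then
\begin{align*}
(r+1)F(x,y)&=(H+1)V+\one[y=b]\qquad\text{for }y\in\{0,1\},\\
(r+1)F(x,\star_j)&=\beta^{-1}(HV+1)\,\one[j=a^*].
\end{align*}
Since $H/\beta\geq H+1$, the solution $\star_{a^*}$ is optimal. We may take $B=H/\beta$ and $A=1/(\beta(s+1))$, so $R=H(s+1)$. The label $T(x)$ is always a $\beta$-approximation: if $V=0$ then $T(x)=b$, and if $V\geq1$ then $(H+1)V\geq HV+1$. The same training data are therefore valid for every leaf and every $a^*$, and the learner's guarantee applies to each of them.

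Average the guarantee over $a^*$. An answer $\star_j$ has mean ratio $1/d\leq\beta/2$. A bit has ratio at most $\beta(1+1/H)$, and the wrong bit has ratio zero when $x$ reaches the leaf. Thus
\[
\beta-\epsilon\leq\beta\Big(1+\frac1H\Big)-\frac\beta2\Pr[x\text{ reaches the leaf and }\hat y\neq T(x)].
\]
Summing over the leaves gives $\Pr[\hat y\neq T(x)]\leq\ell(2\epsilon/\beta+2/H)\leq\zeta$. The running time is polynomial in $s$, $\ell$ and $1/\zeta$. Taking $\zeta$ to be the product of the desired error and failure probability, Markov's inequality gives a PAC learner.

\end{document}
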